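\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{$(1-\varepsilon)$-MMS Allocations with Few Cutters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many of $n$ agents with additive valuations must be consulted before indivisible goods are packed into $n$ bundles, which are afterwards handed out one per agent. For every fixed $\varepsilon\in(0,1)$, large $n$, and any number of goods, a random set of $n^{1-\Omega(\varepsilon)}$ agents suffices. From their valuations alone we form bundles that, with probability $1-o(1)$, can be assigned so that all $n$ agents receive a $1-\varepsilon$ fraction of their maximin share (MMS). For fixed $\varepsilon\le 1/20$, we also show that $n^{1-O(\varepsilon)}$ agents must be consulted, even if they are chosen adaptively. Our bounds concern information, not running time.
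\end{abstract}

\section{Introduction}

In cut-and-choose, one person makes the pieces and the other only says which piece she wants. This division of labor is attractive when the population is large. A food bank, for example, packs its boxes before it meets most of the recipients. We study whether indivisible goods can be divided fairly in this way.

Our benchmark is the \emph{maximin share} (MMS)~\cite{Bud}: the largest value that an agent can give to every part of a partition of the goods into $n$ parts. Even with additive valuations, it may be impossible to give all agents their MMS~\cite{KPW}. However, Lin, Liu, Tao, Wu, and Zhang~\cite{LLTWZ}, and independently Feige and Grinberg~\cite{FG}, recently proved that a $(1-\varepsilon)$-MMS allocation exists once $n$ is large in terms of $\varepsilon$. A loss of $\Omega(1/\log n)$ cannot be avoided~\cite{FGlower}.

In the main case of the proof in~\cite{LLTWZ}, the bundles come from the partitions of only polylogarithmically many representatives, and some agents simply choose among bundles made by others. This resembles cut-and-choose, but it uses far more information. The representatives are selected after all valuations have been read. Moreover, their bundles consist of ranks, which become actual goods only when each recipient picks according to her own ranking. This leads to the following question.

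\begin{quote}\centering\itshape
How many agents must be consulted before the bundles are packed?
\end{quote}

\subsection{Our Results}

We determine the answer up to a constant factor in the saving in the exponent.

\begin{tcolorbox}[colback=gray!15,colframe=gray!15]
\textbf{Main Result (Theorems~\ref{thm:upper} and~\ref{thm:lower}).}
\emph{Fix $\varepsilon\in(0,1/20]$ and let $n\to\infty$. For goods with additive valuations, consulting $n^{1-\Theta(\varepsilon)}$ agents is necessary and sufficient to pack $n$ bundles that admit a $(1-\varepsilon)$-MMS assignment with probability $1-o(1)$.}
\end{tcolorbox}

The upper bound holds for every instance that is fixed before the sample is drawn. It needs no common ranking, no distribution over valuations, and no bound on the number of goods. The guarantee covers every agent, including one who resembles nobody in the sample. After the packing, each agent only reports which bundles she accepts, and a perfect matching gives the assignment. We do not consider incentives or running time.

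The lower bound holds even when all agents use the same two item values and an exact MMS allocation exists.

\subsection{A Technical Overview}

It is tempting to clone the sampled agents and solve the resulting instance. This fails because a bundle tailored to a sampled agent may suit nobody else, while all $n$ bundles must find takers. We therefore let the sampled agents influence most bundles only through short descriptions. There are far fewer descriptions than agents, so a typical description is shared by many agents whom we never see. We distinguish two cases.

In the first case, many agents value goods that others regard as small. We split the goods into random lots and let one sampled agent cut each lot. Each of her bundles has a short label, and any agent who would have produced the same label accepts it. The disagreement frees enough goods to serve the agents whom these bundles miss.

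In the second case, almost everyone has nearly the same large goods, and there may be nothing to spare. We first construct $n$ \emph{tickets}, which are lists of turns in a picking sequence. Most tickets have no owner. At each of their turns, sampled agents vote on a short random menu of remaining goods. The few turns at which a menu might contain nothing suitable go to agents whose valuations we know. This serves almost everyone. Each remaining agent takes over a random bundle held by a sampled \emph{helper}, who receives a spare bundle in exchange.

\subsection{Related Work}

\paragraph{MMS Allocations with Many Agents.}
We use the existence theorem of~\cite{LLTWZ,FG} once, on a small set of consulted agents. The intervals, sensitive agents, dyadic deadlines, and reference partition in our second case come from~\cite{LLTWZ}. Ordered requests also appear in Ezra and Garbuz~\cite{EG}, and the passage from ranks to goods is due to Bouveret and Lema\^itre~\cite{BL}. Lemma~\ref{lem:delete} is a version of the block-matching argument of~\cite{FG} and the repair step of~\cite{LLTWZ}. Both papers also serve a few agents with bundles designed by others. Our task is to fix the actual goods in each bundle without knowing its recipient. The helpers follow the absorbing method~\cite{RRS}, and the votes are close in spirit to dependent random choice~\cite{FS}.

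\paragraph{Fair Division with Limited Information.}
The closest model is that of a \emph{secretive} agent, in which a division is made from the preferences of $n-1$ agents~\cite{Woo,Asa}. Arunachaleswaran, Barman, and Rathi~\cite{ABR} obtained constant-factor MMS guarantees in that model. There, one arbitrary agent is unknown. Here almost all agents are unknown, but the known ones are random. Work on comparison queries~\cite{LLTWZ} and on communication~\cite{Fei} limits what each agent says, but lets all agents affect the bundles. We know of no earlier $(1-\varepsilon)$-MMS guarantee for bundles packed from a sublinear number of valuations.

\section{Preliminaries}

There are $n$ agents and a set $M$ of $m$ goods. Agent $i$ has a nonnegative additive valuation $v_i$. Her maximin share $\mu_i$ is the maximum of $\min_j v_i(P_j)$ over all partitions $(P_1,\dots,P_n)$ of $M$. An allocation is \emph{$\alpha$-MMS} if each agent $i$ receives value at least $\alpha\mu_i$. We write $[k]=\{1,\dots,k\}$.

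\begin{definition}
A \emph{packing rule} is a randomized procedure that knows $n$ and $M$, may \emph{consult} agents to learn their entire valuations, and outputs a partition of $M$ into $n$ bundles. It \emph{succeeds} if some bijection between bundles and agents is a $(1-\varepsilon)$-MMS allocation.
\end{definition}

In the proofs, implicit constants depend only on $\varepsilon$, and $n$ is sufficiently large. \emph{With high probability} (w.h.p.) means with probability $1-o(1)$, uniformly over instances.

\begin{theorem}[\cite{LLTWZ,FG}]\label{thm:known}
For every $\delta\in(0,1)$ there is $n_0$ such that every additive goods instance with at least $n_0$ agents has a $(1-\delta)$-MMS allocation.
\end{theorem}

\begin{lemma}\label{lem:delete}
Fix a finite set of integer vectors. Let $X$ and $Y$ be multisets of these vectors whose sums are at $\ell_1$-distance $\Delta$. Then the sums can be made equal by deleting $O(\Delta)$ members, where the constant depends only on the fixed set.
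\end{lemma}
\begin{proof}
Let $Q$ be the matrix whose columns are the fixed vectors. By Gordan's lemma, the nonnegative integer solutions of $Qx-Qy=z^+-z^-$ form a finitely generated monoid. The multisets give a solution with $\|z^+\|_1+\|z^-\|_1=\Delta$. Write it as a sum of generators and delete those with $(z^+,z^-)\ne0$. There are at most $\Delta$ of them.
\end{proof}

\section{Packing from a Sample}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ with the following property. For every fixed $\varepsilon\in(0,1)$, there is a packing rule that consults a uniformly random set of $\lceil n^{1-c\varepsilon}\rceil$ agents and succeeds with probability $1-o(1)$ as $n\to\infty$, uniformly over all additive goods instances.
\end{theorem}

\subsection{Normalization and a Dichotomy}

Set
\[
K=\lceil4/\varepsilon\rceil,\qquad \delta=1/K,\qquad \gamma=n^{-1/(10^4K)}.
\]
We may assume $m\ge n$, since otherwise all shares are zero. By lowering and scaling her values, we give each agent $i$ a partition $\mathbf P^i$ into $n$ bundles of value exactly $1$, where $1$ represents $\mu_i$. An agent with $\mu_i=0$ is given an arbitrary valuation of this form. This step depends only on the agent's own valuation.

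A bundle is \emph{acceptable} to $i$ if it is worth at least $1-4\delta\ge1-\varepsilon$ to her. It suffices to construct $n$ disjoint bundles with an acceptable assignment, since unused goods can be added anywhere.

A good is \emph{large} for $i$ if $v_i(e)>\delta$, and \emph{small} otherwise. Let $H_i$ be her set of large goods. Each bundle of $\mathbf P^i$ contains fewer than $K$ of them. The \emph{rounded value} of a large good is its value rounded down to a multiple of $\delta^2$. Rounding costs at most $\delta$ per bundle. We also use the additive valuation $u_i(e)=\min\{v_i(e),\delta\}$, which satisfies $\delta n\le u_i(M)\le n$.

\begin{definition}
Agent $i$ is \emph{far} from agent $j$ if $|H_i\mathbin\triangle H_j|+v_i(M\setminus H_i)>\gamma n$.
\end{definition}

The rule first consults a random agent $j^*$ and an independent \emph{pilot sample} of $\lceil\sqrt n\rceil$ random agents. It declares \emph{small disagreement} if at most a $\gamma$ fraction of the pilot sample is far from $j^*$, and \emph{large disagreement} otherwise.

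\begin{lemma}\label{lem:test}
W.h.p.\ the following holds. If the rule declares small disagreement, then at most $2\gamma n$ agents are far from $j^*$. Otherwise, $i$ is far from $j$ for at least $\gamma^2n^2$ pairs $(i,j)$.
\end{lemma}
\begin{proof}
By Chernoff's bound, w.h.p.\ the number of agents far from $j^*$ is at most $2\gamma n$ in the first case and at least $\gamma n/2$ in the second. If there are fewer than $\gamma^2n^2$ far pairs, Markov's inequality shows that this number reaches $\gamma n/2$ with probability at most $2\gamma$.
\end{proof}

\subsection{Large Disagreement}

Let $s=\lceil\gamma^{40}n\rceil$, $C=n/(2s)$, $C'=\lfloor C-C^{2/3}\rfloor$, and $B=K\lceil C^3\rceil$. Create $2s$ \emph{lots}, each a row of $B$ \emph{buckets}. Put every good independently into a uniformly random bucket. Thus a good enters a given lot with probability $C/n$.

A bucket is \emph{heavy} for $i$ if it meets $H_i$, and \emph{light} otherwise. The \emph{reduced value} of a heavy bucket is the value of its best good. That of a light bucket is its value capped at $\delta$. Reduced values are at most true values, and they rank all heavy buckets above all light ones.

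A \emph{plan} of $i$ for a lot is a numbered list of $C'$ disjoint bundles, each of reduced value at least $1-4\delta$. Each bundle consists of at most $K$ heavy buckets together with all light buckets of an interval, possibly empty, within the first $(1-\delta)B$ buckets. Its \emph{label} records its number, its heavy buckets, its interval, and how many buckets of that interval are heavy for $i$. The number of labels is at most $C(B+1)^{K+3}=o(n^{1/10})$. For each agent and lot, we fix one plan if any exists, by a rule that uses no other agent's valuation.

\begin{lemma}\label{lem:plan}
A given agent has a plan for a given lot with probability $1-O(1/C)$. If the plans of $i$ and $j$ for a lot contain the same label, then $i$ accepts $j$'s bundle with that label.
\end{lemma}
\begin{proof}
For a bundle of $\mathbf P^i$, round the total value of its small goods down to a multiple of $\delta$, and call the result its \emph{filling}. Group the bundles by their filling and the multiset of rounded values of their large goods. There are $O(1)$ groups, and in each bundle these quantities sum to at least $1-2\delta$. From a group of $k$ bundles, ask for $\max\{0,\lfloor Ck/n-C^{3/5}\rfloor\}$ copies. This makes at least $C'$ copies in total.

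For each rounded value that is needed, the expected supply in the lot exceeds the demand by at least $C^{3/5}$. If any filling is needed, the expected value of the small goods in the first $(1-\delta)B$ buckets exceeds $1-\delta$ times the total filling by $\Omega(C^{3/5})$. All these expectations are $O(C)$. By Chernoff's bound, with probability $1-o(1/C)$ all supplies suffice, the last one with at least $\delta$ to spare.

Next we bound the loss from sharing buckets. If a bucket has $u_i$-value $x>\delta$, its ordered pairs of distinct goods satisfy $\sum u_i(e)u_i(e')\ge x^2-\delta x\ge\delta(x-\delta)$. Summed over the lot, the left side has expectation at most $C^2/B\le1/C$. So with probability $1-O(1/C)$, the excesses $x-\delta$ sum to less than $\delta$. Then no two large goods share a bucket, and less than $\delta$ of the value of the small goods is lost in passing to reduced values.

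Give each copy its heavy buckets. For a copy with filling $f$, take the longest next interval whose light buckets have reduced value at most $(1-\delta)f$. Their reduced value is at least $(1-\delta)f-\delta\ge f-2\delta$. Any $C'$ of the copies form a plan.

For the second claim, the two bundles contain the same heavy buckets. Their remaining parts arise from the same interval by removing equally many buckets. Agent $i$ removes those of largest reduced value to her. Hence $j$'s bundle has at least as much reduced value to $i$ as her own.
\end{proof}

\paragraph{The Packing.}
Each lot receives an independent, uniformly random agent as its \emph{cutter}. We also consult an independent panel of $\lceil\sqrt n\rceil$ random agents.
\begin{enumerate}
\item In each of the first $s$ lots, move the cutter's light buckets among the last $\delta B$ into a pool $Z$. Call $i$ \emph{rich} if $u_i(Z)\ge\gamma^6n$. In the last $s$ lots, extend every label by a bit saying whether the author of the plan is rich.
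\item Each of the last $s$ lots whose cutter is rich is \emph{donated} independently with probability $\rho=\gamma^7$. Let $d$ be the number of donated lots.
\item Cut every lot that is not donated by its cutter's plan, if she has one. Keep a bundle if its label occurs in the plans for that lot of at least a $2n^{-1/5}$ fraction of the panel.
\item Split $Z$ into $\lfloor dC-n^{2/3}\rfloor$ bundles. Split the donated goods into as many bundles as are needed to reach $n$. In both splits, place the goods independently and uniformly.
\end{enumerate}

\begin{lemma}\label{lem:large}
If there are at least $\gamma^2n^2$ far pairs, this packing succeeds w.h.p.
\end{lemma}
\begin{proof}
\emph{Step 1: Many agents are rich.}
Say that $i$ \emph{covets} $j$ if $u_i(M\setminus H_j)\ge\gamma^2n$. In a far pair $(i,j)$, one agent covets the other. This is clear if $H_i\setminus H_j$ or $H_j\setminus H_i$ has size at least $\gamma n/4$. Otherwise $v_i(M\setminus H_i)\ge\gamma n/2$, so $u_i(M\setminus H_j)\ge\gamma n/4$. It follows that at least $\gamma^3n$ agents each covet at least $\gamma^3n$ agents.

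Fix such an agent $i$. W.h.p.\ she covets the cutters of at least $\gamma^3s/2$ of the first $s$ lots. In a lot with such a cutter $j$, the goods outside $H_j$ in the last $\delta B$ buckets have expected $u_i$-value at least $\delta\gamma^2C$, which tends to infinity. Those sharing a bucket with a good of $H_j$ have expected $u_i$-value $O(C^2/B)=o(1)$. So the lot contributes at least $\delta\gamma^2C/2$ to $u_i(Z)$ with probability $1-o(1)$. By Markov's inequality, w.h.p.\ half of these lots do so, and then $i$ is rich. By Markov's inequality again, the number $R$ of rich agents is at least $\gamma^3n/2$ w.h.p.

\smallskip\noindent\emph{Step 2: The bundles made by random splitting.}
Let $N_t(\ell)$ be the number of agents whose plan for lot $t$ contains label $\ell$. W.h.p.\ every label that passes the panel's test has $N_t(\ell)\ge n^{4/5}$, and every label with $N_t(\ell)\ge4n^{4/5}$ passes. A random cutter's plan contains $o(1)$ labels below the latter threshold in expectation. Missing plans cost $O(1)$ bundles per lot in expectation. Hence w.h.p.\ at most $nC^{-1/3}$ bundles are lost for these two reasons.

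By Hoeffding's bound, $|dC-\rho R/2|\le n^{2/3}$ w.h.p. Therefore $Z$ is split into a positive number of bundles that is at most $\rho R/2$. The donated goods are split into a positive number of bundles that is $O(nC^{-1/3})=O(\gamma^{13}n)$. W.h.p.\ every lot has $u_i$-value at least $\delta C/2$ for every $i$, so the donated goods have $u_i$-value $\Omega(\gamma^{10}n)$. Thus each bundle made from donated goods has expected $u_i$-value at least $1/\gamma$ for every $i$. The same holds for each bundle made from $Z$ and every rich $i$. By Chernoff's bound, w.h.p.\ everyone accepts all bundles of the first sort, and every rich agent accepts all bundles of the second.

\smallskip\noindent\emph{Step 3: The matching.}
Divide each kept bundle, with label $\ell$ in lot $t$, equally among the $N_t(\ell)$ agents who share its label. They accept it by Lemma~\ref{lem:plan}. Condition on the contents of the buckets and, for the last $s$ lots, also on $Z$. The cutter's plan contains $\ell$ with probability $N_t(\ell)/n$. So the labels with $N_t(\ell)\ge n^{4/5}$ give an agent expected load at most $C'/n$ from each lot. For a rich agent and one of the last $s$ lots, the bound is $(1-\rho)C'/n$, since only rich cutters share her labels.

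Within each half of the lots, these loads are independent and at most $Cn^{-4/5}$. By Hoeffding's bound, w.h.p.\ no agent's load from either half exceeds its mean by more than $n^{-1/4}$. Since $sC'/n\le(1-C^{-1/3})/2$, every agent has load at most $1$, and every rich agent has load at most $1-\rho/2$.

Divide the bundles made from $Z$ equally among the rich agents. We now have a fractional matching that covers these bundles and all kept bundles, so an integral one exists. The remaining agents take the bundles made from donated goods.
\end{proof}

\subsection{Small Disagreement: Patterns and Samples}

Let $A=H_{j^*}$, so $|A|\le Kn$. Call an agent \emph{ordinary} if she is not far from $j^*$. From now on, all but $2\gamma n$ agents are ordinary.

Each agent fixes a strict ranking consistent with her values, and $T_i(b)$ denotes her top $b$ goods. Put $h=|A|-\lceil\gamma n\rceil$. An ordinary agent has $T_i(h)\subseteq H_i$ and $|H_i|\le h+O(\gamma n)$. The \emph{front} of a bundle of $\mathbf P^i$ is its intersection with $T_i(h)$. The bundle is \emph{plain} if its front lies in $A$ and has rounded value at least $1-2\delta$. Any other bundle contains a good of $H_i\setminus(A\cap T_i(h))$ or small goods worth more than $\delta$. Hence all but $O(\gamma n)$ bundles of an ordinary agent are plain.

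\paragraph{Patterns.}
An ordinary agent is \emph{sensitive} to an interval of ranks in $[h]$ if her rounded value is not constant on it. Her rounded value drops at most $K^2$ times. Cutting greedily, we can therefore split $[h]$ into $q=O(1)$ intervals $I_1,\dots,I_q$ so that at most a tenth of the pilot sample is sensitive to each. By a union bound over all intervals in $[h]$, w.h.p.\ at most $n/9$ agents are sensitive to each $I_\ell$. We condition on this. The \emph{position} of a rank is its index within its interval.

Each good in a plain front receives a \emph{deadline} in the interval containing its rank. If the agent is not sensitive to the interval, the deadline is its last rank. Otherwise, a good at position $x$ receives the rank at position $2^{\lfloor\log_2x\rfloor}$. The multiset of deadlines is the \emph{pattern} of the bundle, and we say that the agent \emph{has} this pattern.

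A set of goods \emph{meets} a multiset of deadlines for $i$ if it contains a distinct good of $T_i(b)$ for each deadline $b$. If $i$ has a pattern, every set that meets it for her is worth at least $1-2\delta$ to her. Patterns use $O(\log n)$ different deadlines, so there are $\Gamma=O(\log^Kn)$ patterns. Set
\[
\lambda=\lceil\log^{K+2}n\rceil,\qquad \tau=\gamma^{1/2},\qquad
\sigma=\gamma^{3/4},\qquad r=\lceil\gamma^{-1}\log^2n\rceil.
\]

\paragraph{Samples.}
Every ordinary agent independently draws a uniformly random bundle of $\mathbf P^i$. If it is plain, we say that she \emph{draws} its pattern, and we let $F_i$ be its front. In all other cases $F_i=\emptyset$. For agents who are not consulted, these draws occur only in the analysis.

Independently, each agent joins a set $W$ with probability $\tau$, a set $S$ with probability $\sigma$, and neither set otherwise. The rule consults $W\cup S$. Each good of $M\setminus A$ is then independently promised to at most one member of $W$, to each with probability $1/n$. Let $Z_j$ be the set promised to $j$, and now let $Z=\bigcup_{j\in W}Z_j$.

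For a set $G$ of agents, write $\widehat G=|G\cap W|/\tau$. Write $\hat n_\pi$ for this estimate when $G$ consists of the agents who draw $\pi$. A \emph{menu} is a sequence of $r$ goods of $A$. A \emph{constituency} is specified by a pattern, at most $K$ menus, and one good from each menu. It consists of the agents who draw that pattern and rank the specified good first in each menu. Finally, for $E\subseteq A$, let $W(E)$ be the set of ordinary $j\in W$ with $v_j(E)\ge1-2\delta$.

\begin{lemma}\label{lem:events}
W.h.p.\ all of the following hold.
\begin{enumerate}
\item[(a)] The number of agents who draw each pattern is within $n^{2/3}$ of its mean, and all but $O(\gamma n)$ agents draw a pattern.
\item[(b)] If $G$ is a constituency, or the set of all agents who have a given pattern, then $\widehat G$ and $|G\cap S|/\sigma$ are within $n^{2/3}$ of $|G|$.
\item[(c)] For all $i$ and $b\le h$, at most $\tau b+n^{2/3}$ goods of $T_i(b)$ lie in $\bigcup_{j\in W}F_j$. Moreover, $\sum_{j\ne j'\in W}|F_j\cap F_{j'}|\le\gamma n\log n$.
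\item[(d)] For every agent $i$ and every $E\subseteq A$ with $|E|\le K$ and $|W(E)|\ge\sqrt n$, agent $i$ accepts $F_j\cup Z_j$ for $\Omega(|W(E)|)$ members $j$ of $W(E)$.
\item[(e)] Only $o(\sigma n)$ members $i$ of $S$ have $v_i(Z\setminus H_i)>\delta\, v_i(M\setminus H_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a), (b), and the first half of (c) follow from Hoeffding's bound. For (b), note that there are only $\exp(O(r\log n))$ constituencies, while $|G\cap W|$ or $|G\cap S|$ deviates from its mean by $n^{3/5}$ with probability $\exp(-\Omega(n^{1/5}))$. The sum in (c) has mean at most $\tau^2|A|=O(\gamma n)$. For (e), a good lies in $Z$ with probability $|W|/n$, which is $O(\tau)$ w.h.p. These two claims follow from Markov's inequality.

For (d), condition on $W$, which determines the sets $W(E)$. The plain fronts of an ordinary agent $j$ cover all but $O(\gamma n)$ goods of $A$. Hence $v_i(F_j\cup Z_j)$ has mean at least $1-O(\gamma)$. Its second moment is $O(1)$, because $|F_j|\le K$ and all item values are at most $1$. By the Paley--Zygmund inequality, it is at least $1-\delta$ with probability $\Omega(1)$. The fronts are independent, and the sets $Z_j$ come from independently throwing goods into bins. So the indicators of these events are negatively associated over $j$, and Chernoff's bound applies~\cite{DR}. There are only $n^{O(1)}$ pairs $(i,E)$.
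\end{proof}

We assume these events from now on. Call a pattern \emph{common} if $\hat n_\pi\ge n/\lambda^2$. By (a) and (b), all but $o(\sigma n/\lambda)$ members of $S$ draw a common pattern.

\subsection{Small Disagreement: Selecting Tickets}

A \emph{ticket} is a multiset of ranks. Each of its elements is a \emph{request}, whose deadline is that rank. For a list of tickets, let $d(b)$ be the number of requests with deadline at most $b$.

Some tickets will belong to \emph{reference agents}. A reference agent $i$ treats the goods of $Z\setminus H_i$ as worthless and ranks them last. This does not change her first $h$ ranks.

\begin{lemma}\label{lem:tickets}
From the consulted valuations, we can find an integer $D$ with $\lambda\gamma n\le D\le\gamma n\log^{O(1)}n$ and a list of $n$ tickets with the following properties.
\begin{enumerate}
\item There are $O(D)$ reference tickets, with $O(D)$ requests in $[h]$ altogether. They are owned by distinct members of $S$ who drew common patterns. Each owner accepts every set that meets her ticket.
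\item The other tickets are $y_\pi$ copies of each pattern $\pi$. Here $y_\pi\le(1-2\gamma)\hat n_\pi$, $y_\pi=0$ if $\hat n_\pi<\gamma n$, and $\sum_\pi(\hat n_\pi-y_\pi)=O(D)$.
\item We have $d(b)\le b$ for all $b$. Each deadline $b$ of a pattern ticket either satisfies $d(b)\le b-D/2$ or is the last rank of a \emph{long} interval, meaning one with $|I_\ell|>\lambda D$. The last rank of a long interval $I_\ell$ is the deadline of at least $|I_\ell|/2$ requests of pattern tickets.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: An approximate list.}
Start with $\lfloor(1-2\gamma)\hat n_\pi\rfloor$ copies of each pattern with $\hat n_\pi\ge\gamma n$. The \emph{profile} of a ticket or bundle is $(1,c_1,\dots,c_q)$, where $c_\ell$ counts its ranks in $I_\ell$. There are $O(1)$ profiles of patterns and of bundles of ordinary agents. The profiles of an ordinary agent's bundles sum to $\mathbf N=(n,|I_1|,\dots,|I_q|)$. By (a) and (b), those of the initial tickets sum to $\mathbf N$ up to an error of $O(\Gamma\gamma n)$.

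Let $\gamma n\le x<|I_\ell|$. A request with deadline at position at most $x$ in $I_\ell$ comes from a sensitive agent and from a good at position below $2x$. So the list has at most $2x/9+O(\Gamma n^{2/3})\le x/4$ such requests.

\smallskip\noindent\emph{Step 2: Candidates for the reference tickets.}
At least $\sigma n/2$ members of $S$ draw a common pattern and are not exceptions in (e). For each of them, consider the interval lengths, the positions after which her rounded value drops, and the multiplicities of the profiles in her partition. These are $O(1)$ numbers. Hence for some $D=\lceil\gamma n\rceil\lambda^k$ with $1\le k\le O(1)$, none lies in $(D,\lambda D]$. Let $\mathcal F$ be the set of her profiles with multiplicity above $\lambda D$. By the pigeonhole principle, $\Omega(\sigma n)$ of these agents share the same $D$ and $\mathcal F$. Call them \emph{candidates}.

The \emph{core} of a candidate consists of her bundles that are not plain, contain a rank at position at most $D$, or have a profile outside $\mathcal F$. It has size $O(D)$. Let $\mathbf c_i$ be the sum of its profiles. Since $\mathbf N-\mathbf c_i$ is a sum of members of $\mathcal F$, each difference $\mathbf c_i-\mathbf c_j$ lies in the lattice generated by $\mathcal F$. It has norm $O(D)$, so it is an integer combination of $\mathcal F$ with coefficients of absolute value at most $C_1D$, for an integer constant $C_1\ge1$.

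\smallskip\noindent\emph{Step 3: Making the counts exact.}
Fix a candidate $j$. Set aside her core and $C_1D$ further bundles of each profile in $\mathcal F$. Delete the $O(D)$ tickets that have a deadline at position at most $2D$. By Lemma~\ref{lem:delete}, after setting aside $O(D)$ more bundles and deleting $O(D)$ more tickets, the remaining bundles and tickets have the same total profile. We keep these tickets, which gives property~2.

Let $\mathbf z=(n',z_1,\dots,z_q)$ be the total profile of the bundles set aside, so $n'=\Theta(D)$ and $n-n'$ tickets remain. Every candidate $i$ can write $\mathbf z$ as $\mathbf c_i$ plus a nonnegative integer combination of $\mathcal F$ with coefficients $O(D)$. She has more than $\lambda D$ bundles of each profile in $\mathcal F$. So she too has $n'$ bundles that include her core and have total profile $\mathbf z$.

\smallskip\noindent\emph{Step 4: The reference tickets.}
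Form an auxiliary instance whose goods are ranks, where an agent values a rank as she values her good of that rank. It contains all ranks above $h$ and all ranks at positions at most $D$. For each long interval $I_\ell$, it also contains $z_\ell-D$ copies of the rank at position $\lambda D$. All other intervals have length at most $D$.

Each candidate can partition this instance using her $n'$ bundles. She replaces every rank at a position above $D$ by one of the copies from its interval. This does not lower its rounded value, since she has no drop in $(D,\lambda D]$. By (e), she retains at least a $1-\delta$ fraction of the value of her small goods. She redistributes them greedily, so that each bundle loses at most $2\delta$. Together with rounding, this shows that her maximin share for $n'$ parts is at least $1-3\delta$.

Apply Theorem~\ref{thm:known} to any $n'$ candidates. Each receives ranks worth at least $1-4\delta$, and these form her ticket. This gives property~1.

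\smallskip\noindent\emph{Step 5: The deadlines.}
Exactly $|I_\ell|$ requests have their deadline in $I_\ell$, and each rank above $h$ is requested once. In an interval that is not long, each rank is also requested once, by a reference ticket. In a long interval, consider the requests due by a position $x<|I_\ell|$. Their number is at most $\min\{x,D\}$ if $x\le2D$, at most $D+x/4$ if $2D<x<\lambda D$, and at most $O(D)+x/4\le x/2$ otherwise. For $x>2D$, these bounds are at most $x-D/2$. Property~3 follows.
\end{proof}

\subsection{Small Disagreement: Completing the Allocation}

We divide the pattern tickets into four kinds.
\begin{itemize}
\item \emph{Helper tickets.} A member $j$ of $W$ who drew a pattern with $y_\pi\ge\hat n_\pi/2$ is a \emph{helper} and owns one copy of it. Each good of $F_j$ is \emph{reserved} for the corresponding request, unless it also lies in another helper's front. The patterns with $y_\pi<\hat n_\pi/2$ have total estimate $O(D)$, so all but $O(D)$ members of $W$ are helpers.
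\item \emph{Spare tickets.} For each member of $S$ who drew a common pattern, one copy of that pattern is spare. It has no owner.
\item \emph{Closing tickets.} For each long interval, we take $D$ further tickets with a request at its last rank. Each is owned by a new member of $S$ who has its pattern and drew a common pattern.
\item \emph{Open tickets.} These are all the others. They have no owners.
\end{itemize}
These choices are possible. Helper and spare tickets use an $O(\tau)$ fraction of the copies of each pattern. For a long interval $I_\ell$, some pattern $\pi$ containing its last rank has $y_\pi\ge|I_\ell|/(2K\Gamma)=\Omega(D\log^2n)$. An agent draws $\pi$ with probability at most $|I_\ell|/n$. So by (a) and (b), $\Omega(n/\Gamma)\ge n/\lambda$ agents have $\pi$. By (b), $\Omega(\sigma n/\lambda)$ of them lie in $S$ and drew a common pattern, while only $O(D)$ owners are needed.

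\paragraph{The Packing.}
A good is \emph{free} if no request has taken it. It is \emph{available} if it is free, lies in $A$, and was never reserved. We process the deadlines in increasing order, and serve the requests with deadline $b$ in the following order.
\begin{enumerate}
\item Each request whose reserved good is still free takes that good.
\item Each spare ticket keeps a set of supporters, initially the members of $W$ who drew its pattern. Its request takes an available good that lies in $T_j(b)$ for the most supporters $j$. Only those supporters remain.
\item Each open ticket keeps a constituency $G$, initially all agents who drew its pattern. For its request, draw a menu of $r$ independent, uniformly random available goods. Split $G$ according to the agents' favorite goods in the menu. Among the parts $G'$ with $\widehat{G'}\ge(\gamma^2/r)\widehat G$, choose one with probability proportional to $\widehat{G'}$. The request takes the favorite good of this part, and $G'$ replaces $G$.
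\item Each remaining request has an owner. She takes her best free good, even if it is reserved or promised. If $b>h$, she is a reference agent, and she skips the request when her bundle is already acceptable or this good is worthless to her.
\end{enumerate}
At the end, each helper $j$ adds the goods of $Z_j$ that are still free. Note that the third step needs only $G\cap W$.

\begin{lemma}\label{lem:available}
Every ticket with an owner yields a bundle acceptable to her. All but $O(D\log n)$ members $j$ of $W$ are helpers whose bundle contains $F_j\cup Z_j$. When a request with deadline $b$ is served, every ordinary agent $i$ has at least $\gamma n$ available goods in $T_i(b)$ if the ticket is open, and at least $n/(4\lambda^2)$ if it is spare.
\end{lemma}
\begin{proof}
Since $d(b)\le b$, every agent has a free good in $T_i(b)$ when a request with deadline $b$ is served. This proves the first claim.

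Initially, $O(D)$ owned requests in $[h]$ have no reserved good. Such a request may take a good reserved for another request, which may do the same in turn. Deadlines strictly increase along this chain, so it has length $O(\log n)$. Thus the fourth step takes $O(D\log n)$ goods for deadlines in $[h]$. After $h$, no reserved good is free, and each reference agent takes at most $K$ promised goods, since she takes only those that are large for her. This proves the second claim.

For the third claim, let $\omega$ be the number of unserved requests with deadline $b$ that do not belong to helpers. By Lemma~\ref{lem:tickets}, helpers hold at least $\tau d(b)-O(\tau D)$ of the requests due by $b$. So at most $(1-\tau)d(b)+O(\tau D)-\omega$ other requests have been served. Each chain takes at most one unreserved good. By (c), at most $\gamma n\log n$ chains start at a helper, and $T_i(b)$ contains at most $\tau b+n^{2/3}$ reserved goods. It also contains at most $\gamma n$ goods outside $A$. Hence the number of available goods in $T_i(b)$ is at least
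\[
(1-\tau)\bigl(b-d(b)\bigr)+\omega-o(D).
\]
For an open ticket, either $b-d(b)\ge D/2$, or $b$ ends a long interval and the closing tickets give $\omega\ge D$. For a spare ticket, the open tickets of its pattern give $\omega\ge n/(2\lambda^2)$.
\end{proof}

\begin{lemma}\label{lem:open}
W.h.p.\ the bundles of the open tickets can be assigned to distinct agents who accept them and own no ticket.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:available}, a menu for deadline $b$ misses $T_i(b)$ with probability at most $(1-\gamma/K)^r=\exp(-\Omega(\log^2n))$ for each ordinary $i$. So w.h.p.\ every member of a ticket's final constituency accepts its bundle. Throughout the process, $\widehat G\ge\gamma n(\gamma^2/r)^K\ge n^{9/10}$.

Call an agent \emph{excluded} if she is a helper or a member of $S$ who drew a common pattern. All owners are excluded. Fix a pattern $\pi$ that has open tickets. Let $p$ be the sum of $\tau$, if $\pi$ has helpers, and $\sigma$, if $\pi$ is common. Each excluded agent who drew $\pi$ accounts for one helper or spare ticket of that pattern. Hence (b) and Lemma~\ref{lem:tickets} show that $\pi$ has at most $(1-p-\gamma)\hat n_\pi$ open tickets.

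Fix an agent $i$ who drew $\pi$. For an open ticket $t$ of this pattern, let $G_t$ be its current constituency and $k_t$ the number of its requests served so far. Consider
\[
\Phi_i=\sum_t(1-\gamma^2)^{k_t}\,\frac{\mathbf 1[i\in G_t]}{\widehat{G_t}}.
\]
A vote discards at most a $\gamma^2$ fraction of $\widehat G$, so it chooses a part $G'$ with probability at most $\widehat{G'}/((1-\gamma^2)\widehat G)$. Therefore $\Phi_i$ is a supermartingale. It starts at or below $1-p-\gamma$ and makes at most $Kn$ steps, each of size at most $n^{-9/10}$. By Azuma's inequality, w.h.p.\ it ends at most $n^{-1/3}$ above its start, for every $i$. At the end we thus have
\[
\sum_t\frac{\mathbf 1[i\in G_t]}{\widehat{G_t}}\le1-p-\gamma+O(\gamma^2).
\]

By (b), each final constituency contains at least $(1-p-O(n^{-1/5}))\widehat{G_t}$ agents who are not excluded. Divide its bundle equally among them. By the last display, no agent receives more than one bundle in total. This fractional matching covers all open tickets, so an integral one does too.
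\end{proof}

\begin{lemma}\label{lem:small}
If at most $2\gamma n$ agents are far from $j^*$, this packing succeeds w.h.p.
\end{lemma}
\begin{proof}
Give the owners their bundles and apply Lemma~\ref{lem:open}. There are $n$ tickets, so the unserved agents are exactly as many as the spare bundles. There are $O(\sigma n)$ of each. Pair them arbitrarily.

Consider a pair of an agent $i$ and a spare bundle $E$. Its ticket began with at least $\tau n/\lambda^2$ supporters. By Lemma~\ref{lem:available} and averaging over the at most $Kn$ goods of $A$, each request kept at least a $1/(4K\lambda^2)$ fraction of them. The final supporters lie in $W(E)$, so $|W(E)|\ge\tau n/\log^{O(1)}n$. By (d), agent $i$ accepts $F_j\cup Z_j$ for at least $\tau n/\log^{O(1)}n$ members $j$ of $W(E)$.

Only $O(D\log n+\sigma n)$ of these members fail to hold $F_j\cup Z_j$ or were used for earlier pairs. This is smaller by a power of $n$, so we can choose another member $j$. Give her bundle to $i$ and give her $E$. Both agents accept what they receive.
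\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the test of Lemma~\ref{lem:test} and the corresponding packing. If some step cannot be carried out, output an arbitrary partition. By Lemmas~\ref{lem:large} and~\ref{lem:small}, the rule succeeds w.h.p.

The agent $j^*$, the pilot sample, the cutters, the panel, $W$, and $S$ can all be drawn in advance. Their joint distribution is invariant under renaming the agents, and w.h.p.\ they involve at most $3\gamma^{1/2}n$ agents. Since $K\le5/\varepsilon$, this is at most $n^{1-c\varepsilon}$ for $c=10^{-6}$. So, outside an event of probability $o(1)$, these samples can be simulated within one uniformly random set of $\lceil n^{1-c\varepsilon}\rceil$ agents.
\end{proof}

\section{A Lower Bound}

The packing above makes a few bundles for specific consulted agents. We show that this cannot be avoided.

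\begin{theorem}\label{thm:lower}
Fix $\varepsilon\in(0,1/20]$. Every packing rule that consults fewer than $\lfloor n^{1-15\varepsilon}\rfloor$ agents, possibly adaptively, succeeds with probability $o(1)$ on some instance as $n\to\infty$. The instance has two item values and admits an exact MMS allocation.
\end{theorem}
\begin{proof}
Let $t=\lfloor n^{1-15\varepsilon}\rfloor$ and $k=\lfloor1/(2\varepsilon)\rfloor-1\ge1/(3\varepsilon)$. Take $m=(k+1)n-t$ goods. Each agent independently has a uniformly random set of $kt$ \emph{special} goods. She values these at $1/k$ and all others at $1/(k+1)$. She can form $t$ bundles of $k$ special goods and $n-t$ bundles of $k+1$ other goods, so $\mu_i=1$. An exact MMS allocation exists: any $t$ agents take $k$ of their special goods in turn, and everyone else takes $k+1$ remaining goods.

A bundle with fewer than $k$ goods is worth at most $1-1/k<1-\varepsilon$. Hence a successful partition has at least $t$ bundles with exactly $k$ goods. If fewer than half of the goods in such a bundle are special for an agent, it is worth less than $1-1/(2k+2)\le1-\varepsilon$ to her.

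Condition on everything that the rule sees and on its output. The special sets of the agents not consulted are still uniformly random. For one such agent and one bundle of size $k$, the probability that at least half of its goods are special is at most
\[
2^k(kt/m)^{k/2}\le2^k(t/n)^{k/2}\le2^kn^{-5/2}.
\]
There are at most $n^2$ such pairs. So w.h.p.\ only consulted agents can receive the bundles of size $k$, and there are fewer than $t$ consulted agents. The rule thus succeeds with probability $o(1)$ on the random instance, and hence on some fixed instance.
\end{proof}

\end{document}
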